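# When Membership Derivatives Are as Good as Preview: Necessary and Sufficient LMI Conditions for TS Fuzzy Models under a Frozen Rank Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous-time Takagi-Sugeno (TS) models with $m$ inputs whose membership functions are polynomials in $d$ exogenous premise variables. Each time derivative of the premises has a given finite bound. Let $q^*$ be the largest number of uncontrollable modes of the frozen model over complex projective membership values. We prove that time variation cannot hide more than $q^*$ directions from the input. When $q^*\le1$, this gives an exact hierarchy of Linear Matrix Inequalities (LMIs) for gains scheduled on finitely many membership derivatives: some level is feasible if and only if the state can be driven to zero by inputs that know the entire future of the premises. Generic models with $d<2m$ are covered. The threshold is sharp: for $d\ge2m$ and suitable bounds, an open set of two-state models can be stabilized with preview but by no causal controller. When $q^*=0$, which is generic for $d<m$, any prescribed decay rate is achieved by a gain that does not depend on the bounds.

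## 1. Introduction

Much of the literature on TS fuzzy control aims at making LMI conditions less conservative. Fuzzy Lyapunov functions brought the speed of the membership functions into the design (Jadbabaie, 1999; Tanaka et al., 2003). Later Lyapunov functions used further derivative information (Lee et al., 2011; Mozelli and Palhares, 2011). Mozelli and Campos (2024) added a term $L(\dot h)x$ to the Parallel Distributed Compensation (PDC) law, expecting the rate of the memberships to give the controller some anticipation. Rate-dependent controllers also arise in gain scheduling (Wu et al., 1996), where filtered parameters can replace exact derivatives (Masubuchi and Kurata, 2009).

These conditions are only sufficient for stabilizability. Pólya relaxations are asymptotically exact for a given parameterized inequality (Sala and Ariño, 2007), but the Lyapunov function behind that inequality may itself be conservative (Lee and Kim, 2023). For discrete-time switched systems there are exact conditions for controllers with finite memory and look-ahead (Lee and Dullerud, 2006; Essick et al., 2014).

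We ask how far anticipation by derivatives can go. The strongest competitor is an open-loop input computed from the complete future of the premise variables. When can finitely many present derivatives, a quadratic Lyapunov function and finitely many LMIs match it?

Our answer depends on an integer $q^*$, obtained from the Kalman rank test at frozen *complex* memberships. For polynomial memberships of $d$ exogenous premises with all derivatives bounded, the results are as follows.

| Premises and inputs | Models | Result |
|---|---|---|
| $d<m$ | generic; any model with $q^*=0$ | Every decay rate is attainable, with a gain independent of the bounds (Theorem 3.8). |
| $d<2m$ | generic; any model with $q^*\le1$ | The LMI hierarchy is exact and attains the same decay rates as full preview (Theorem 3.6). |
| $d\ge2m$ | an open set of two-state models, for suitable bounds | Preview stabilizes, but no causal controller does (Theorem 3.10). |

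The second row is the main result. It includes generic two-rule, single-input models of every state dimension. Theorem 3.11 shows that no fixed number of derivatives serves all state dimensions.

The closest structural results are the genericity theorems for observability with more outputs than inputs (Gauthier and Kupka, 1996; Balde and Jouan, 1998). Their dual suggests the threshold $d<m$. Here we obtain an explicit test on the local matrices, and it also applies when controllability is lost along some signals. Its proof adapts the vanishing argument of Bott (1970) for holomorphic foliations.

Section 2 fixes the setting. Section 3 contains the theorems and solves a benchmark exactly. Section 4 concludes.

**Notation:** $M'$ is the transpose, also for complex matrices, and $M^*$ is the conjugate transpose. $M>0$ means positive definite, and $|\cdot|$ is the Euclidean norm. A *form* is a homogeneous polynomial. Points of the projective space $\mathbb{CP}^k$ are denoted by their representatives.

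## 2. Preliminaries

Consider the TS model

$$\dot x=A(h)x+B(h)u,\qquad [A(h)\;\;B(h)]=\sum_{i=1}^r h_i[A_i\;\;B_i],\qquad h=h(z(t)),\tag{2.1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The premise vector $z$ lies in a convex polytope $Z\subset\mathbb R^d$, $d\ge1$, with nonempty interior. The $h_i$ are polynomials in $z$ that are nonnegative on $Z$ and sum to one. We assume that each coordinate of $z$ is a linear combination of them.

Two standard cases are free memberships in the simplex, where $z=(h_1,\dots,h_{r-1})$, and the tensor-product rule bases of the sector nonlinearity approach, where $r=2^d$. We also write $A(z)$ and $B(z)$. Every pair of affine functions $A(z),B(z)$ has the form (2.1). For a fixed rule base, a property is *generic* if it holds for all local matrices outside a proper algebraic set.

Fix bounds $\phi_k\in(0,\infty)$, $k\ge1$. Let $\mathcal Z_N$ be the set of signals $z:\mathbb R\to Z$ with $z^{(N-1)}$ Lipschitz and $|z^{(k)}|_\infty\le\phi_k$ almost everywhere for $1\le k\le N$. Put $\mathcal Z_\infty=\bigcap_N\mathcal Z_N$.

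A *causal controller* assigns a locally integrable input to each pair $(x(0),z)$, so that the input on $[0,t]$ depends only on $x(0)$ and $z|_{(-\infty,t]}$. Nonlinear, dynamic and derivative-based laws are all included.

The *jet* of a signal at a given time is $\zeta=(\zeta_0,\zeta_1,\dots)=(z,\dot z,\dots)$. Jets of signals in $\mathcal Z_\infty$ lie in

$$J=Z\times\prod_{k\ge1}[-\phi_k,\phi_k]^d,$$

which is compact in the product topology. A polynomial in $\zeta$ involves finitely many coordinates. Its time derivative is given by $D=\sum_k\zeta_{k+1}'\,\partial/\partial\zeta_k$. We use the control law

$$u=K(z,\dot z,\dots,z^{(N)})\,x.\tag{2.2}$$

Since $z$ is linear in $h$, this gain is a function of $h,\dot h,\dots,h^{(N)}$. The law of Mozelli and Campos (2024) has $N=1$.

For a decay rate $\lambda\ge0$, let $\mathcal L(W)=AW+WA'+2\lambda W-DW$. The design conditions of order $N$ ask for polynomial matrices $W(\zeta_0,\dots,\zeta_{N-1})=W'$ and $Y(\zeta_0,\dots,\zeta_N)$ such that

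$$W>0,\qquad \mathcal L(W)+BY+Y'B'<0\qquad\text{on }J.\tag{2.3}$$

With $K=YW^{-1}$ and $V=x'W^{-1}x$, compactness then gives $\dot V\le-2(\lambda+\varepsilon)V$ along every $z\in\mathcal Z_N$, for some $\varepsilon>0$.

To obtain finitely many LMIs, fix the degrees of $W$ and $Y$. Write $(\zeta_0,\dots,\zeta_N)$ as a convex combination of the vertices of its polytope, with weights $\alpha_\ell$. Homogenize (2.3), multiply by $(\sum\alpha_\ell)^p$, and require all coefficients to be definite. The matrix Pólya theorem (Scherer and Hol, 2006) states that a matrix form that is positive definite on the simplex acquires positive definite coefficients in this way for large $p$. Hence (2.3) is solvable for some $N$ exactly when one of these LMI problems is feasible. We call them the *LMI hierarchy*.

Finally, define the matrices of Silverman and Meadows (1967) and their annihilator:

$$\Gamma_0=B,\qquad\Gamma_{j+1}=A\Gamma_j-D\Gamma_j,\qquad \mathcal N(\zeta)=\{\eta:\Gamma_j(\zeta)'\eta=0\ \text{for all }j\ge0\}.\tag{2.4}$$

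Solutions of the adjoint equation $\dot\eta=-A'\eta$ satisfy

$$\frac{d}{dt}(\Gamma_j'\eta)=-\Gamma_{j+1}'\eta,\qquad \frac d{dt}(\eta'x)=\eta'Bu.\tag{2.5}$$

A nonzero adjoint solution with $B'\eta\equiv0$ is called *hidden*. For such a solution, no input can change $\eta'x$.

## 3. Main Results

We first bound the number of hidden directions. We then prove that the hierarchy is exact when there is at most one, treat the case in which there is none, and show what can fail otherwise.

### 3.1. Frozen Rank Conditions

Let $\mathcal P\subset\mathbb{CP}^{r-1}$ be the Zariski closure of $\{h(z):z\in\mathbb C^d\}$. Its dimension is at most $d$, and for free memberships it is all of $\mathbb{CP}^{r-1}$. Define

$$q^*=n-\min_{h\in\mathcal P}\operatorname{rank}\,[B(h)\;\;A(h)B(h)\;\cdots\;A(h)^{n-1}B(h)].\tag{3.1}$$

This number involves neither derivatives nor bounds. The next lemma links it to time-varying behavior. Its proof is a version of Bott's argument, which Coutinho and Pereira (2006) used to locate singular points on invariant varieties. Here the vector field may be multivalued.

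**Lemma 3.1.** *Let $F(h)$ be a square matrix depending linearly on $h\in\mathbb C^r$. Let $\mathcal V$ be an irreducible complex projective variety, and let $X\subset\mathcal V\times\mathbb{CP}^{r-1}$ be an algebraic set that projects onto $\mathcal V$. Suppose that*

$$\nabla f(\omega)F(h)\omega=0\tag{3.2}$$

*for every $(\omega,h)\in X$ and every form $f$ vanishing on $\mathcal V$. Then $F(h)\omega\in\mathbb C\omega$ for some $(\omega,h)\in X$.*

*Proof.* Let $k=\dim\mathcal V$. If $k=0$, apply (3.2) to linear forms. Suppose now that $k\ge1$ and that $\omega$ and $F(h)\omega$ are independent on $X$, hence on a neighborhood $\mathcal U$ of $X$ in the product of projective spaces.

There is an irreducible variety $M\subset X$ of dimension $k$ that projects onto $\mathcal V$. To find it, start with an irreducible component that projects onto $\mathcal V$. If its dimension exceeds $k$, all its fibers have positive dimension and so meet every hyperplane of $\mathbb{CP}^{r-1}$. Intersect with a hyperplane that does not contain the component, and repeat.

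On $\mathcal U$, let $v\neq0$ be the component of $\omega$ orthogonal to $F(h)\omega$. For a local holomorphic choice of the representative $\omega$, define the one-forms

$$\theta=\frac{\omega^*d\omega}{|\omega|^2},\qquad\vartheta=\frac{v^*d\omega}{|v|^2}.$$

Neither depends on the representative of $h$. Since $v^*\omega=|v|^2$, replacing $\omega$ by $c\omega$ adds $dc/c$ to both. Thus $d\theta$, $d\vartheta$ and $\vartheta-\theta$ are globally defined on $\mathcal U$, and $(d\vartheta)^k-(d\theta)^k$ is exact. Exact forms integrate to zero over compact analytic varieties (Griffiths and Harris, 1978, Chapter 0), so

$$\int_M(d\vartheta)^k=\int_M(d\theta)^k\ne0.\tag{3.3}$$

The last integral is nonzero because $d\theta$ is a nonzero constant multiple of the Fubini–Study form in $\omega$, and $M\to\mathcal V$ has positive degree.

Off a proper algebraic subset of $M$, both varieties are smooth and $M\to\mathcal V$ is a local biholomorphism. Near such a point, $h$ is a holomorphic function on $\mathcal V$. By (3.2), the field $F(h)\omega$ is tangent to the cone over $\mathcal V$. By assumption, its projection to $\mathcal V$ does not vanish.

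Flowing from a transversal slice gives holomorphic coordinates $(t,s_1,\dots,s_{k-1})$ on $M$ and a representative $\omega(t,s)$ with $\partial_t\omega=F(h)\omega$. Since $v^*F(h)\omega=0$, we have $\vartheta=\sum_{j<k}c_j\,ds_j$ for some smooth functions $c_j$. Every term of $(d\vartheta)^k$ therefore repeats some $ds_j$. So $(d\vartheta)^k=0$ almost everywhere on $M$, contradicting (3.3). ∎

**Theorem 3.2.** *For every real or complex jet $\zeta$, $\dim\mathcal N(\zeta)\le q^*$.*

*Proof.* Work over $\mathbb C$, and let $q=\dim\mathcal N(\zeta)\ge1$. Form the formal power series $z(t)=\sum_k\zeta_kt^k/k!$ and $h(t)=h(z(t))$. Let $H(t)$ be the formal solution of $\dot H=-A(h(t))'H$ whose initial columns are a basis of $\mathcal N(\zeta)$. By (2.5), $B(h(t))'H(t)=0$.

The exterior product $\omega(t)$ of the columns of $H(t)$ satisfies $\dot\omega=F(h(t))\omega$, where $F(h)$ is the action of $-A(h)'$ on $\bigwedge^q\mathbb C^n$ by the Leibniz rule. The forms $f$ with $f(\omega(t))=0$ generate a prime ideal $\mathfrak p$, because $\mathbb C[[t]]$ is an integral domain. Its variety $\mathcal V$ is irreducible, contains $\omega(0)$, and lies in the Grassmannian of $q$-planes.

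Define $X\subset\mathcal V\times\mathcal P$ by two requirements: (3.2) holds for all forms in $\mathfrak p$, and the contraction of $\omega$ with each column of $B(h)$ is zero. All the equations of $X$ are bihomogeneous, and the formal pair $(\omega(t),h(t))$ satisfies them. For (3.2), this follows by differentiating $f(\omega(t))=0$.

We claim that $X$ projects onto $\mathcal V$. Let $f$ be a form of positive degree vanishing on the projection. By the Nullstellensatz, a power of each $f(\omega)h_i$ belongs to the ideal generated by the equations of $X$. Hence $f(\omega(t))h_i(t)=0$, and summing over $i$ gives $f\in\mathfrak p$. The projection is Zariski closed, so it equals $\mathcal V$.

Lemma 3.1 gives $(\omega,h)\in X$ with $F(h)\omega\in\mathbb C\omega$. In a basis adapted to the $q$-plane $\omega$, this says that the plane is invariant under $A(h)'$. The plane also lies in $\ker B(h)'$. It therefore annihilates the matrix in (3.1), and $q\le q^*$. ∎

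**Corollary 3.3.** *For every rule base, generic models have $q^*\le d/m$. Thus generically $q^*=0$ if $d<m$, and $q^*\le1$ if $d<2m$.*

*Proof.* Fix $q$ with $d/m<q\le n$, a point $h\in\mathcal P$ and a $q$-plane. Requiring the plane to be $A(h)'$-invariant and to lie in $\ker B(h)'$ imposes $q(n-q)+qm$ independent linear conditions on the local matrices. The choices of $h$ and the plane form a projective variety of dimension at most $d+q(n-q)$. The complex models admitting such a choice therefore lie in an algebraic set of codimension at least $qm-d>0$. Such a set cannot contain all real models. ∎

**Remark 3.4.** If all $B_i$ equal one matrix $B$, then $B(h)$ vanishes wherever $\sum h_i=0$, and (3.1) gives no information. In that case one should use the constant $B$ in (3.1) and in the definition of $X$. The proofs above are unchanged, with genericity understood within this class.

### 3.2. Exact Conditions

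Let $\Sigma_k$ be the compact set of pairs $(\zeta,\eta)$ with $\zeta\in J$, $\eta$ a real unit vector, and $\Gamma_j(\zeta)'\eta=0$ for $j\le k$. Put $\Sigma_\infty=\bigcap_k\Sigma_k$.

The next lemma shows that only $\Sigma_\infty$ can obstruct (2.3). It iterates Finsler's argument, with cross terms of the kind used in hypocoercivity (Villani, 2009).

**Lemma 3.5.** *Suppose that a polynomial matrix $W$ is positive definite on $J$ and satisfies $\eta'\mathcal L(W)\eta<0$ on $\Sigma_\infty$. Then (2.3) is solvable for some $N$.*

*Proof.* We use one fact repeatedly. If $f_1,f_2$ are continuous on a compact set, $f_2\ge0$, and $f_1<0$ wherever $f_2=0$, then $f_1-cf_2<0$ for large $c$.

By compactness, the assumed inequality holds on some $\Sigma_k$. If $k\ge1$, set

$$\widetilde W=W-c\,(\Gamma_{k-1}\Gamma_k'+\Gamma_k\Gamma_{k-1}')+\tilde c\,\Gamma_{k-1}\Gamma_{k-1}'.\tag{3.4}$$

From (2.4),

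$$\mathcal L(\Gamma_i\Gamma_j')=\Gamma_{i+1}\Gamma_j'+\Gamma_i\Gamma_{j+1}'+2\lambda\Gamma_i\Gamma_j'.$$

On $\Sigma_{k-1}$ this gives

$$\eta'\mathcal L(\widetilde W)\eta=\eta'\mathcal L(W)\eta-2c\,|\Gamma_k'\eta|^2,$$

which is negative for large $c$, independently of $\tilde c$. Fix such a $c$. Wherever $\Gamma_{k-1}'\eta=0$ and $\eta\ne0$, we have $\eta'\widetilde W\eta=\eta'W\eta>0$. So $\widetilde W>0$ on $J$ for large $\tilde c$.

This replaces $k$ by $k-1$. Once $k=0$ is reached, $Y=-cB'$ solves (2.3) for large $c$. ∎

**Theorem 3.6.** *Assume $q^*\le1$. For any finite bounds $\phi_k$ and any $\lambda\ge0$, the following are equivalent.*

*(a) For every $z\in\mathcal Z_\infty$ and every $x(0)$, some locally integrable input, which may depend on all of $z$, gives $e^{\lambda t}x(t)\to0$.*

*(b) No $z\in\mathcal Z_\infty$ has a hidden solution on $[0,\infty)$ with $e^{-\lambda t}\eta(t)$ bounded.*

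*(c) Some problem in the LMI hierarchy is feasible.*

*(d) There are $N$, a polynomial gain (2.2) and $c,\varepsilon>0$ such that $|x(t)|\le ce^{-(\lambda+\varepsilon)t}|x(0)|$ for all $z\in\mathcal Z_N$, all $x(0)$ and all $t\ge0$.*

*In particular, the equivalence holds for generic models with $d<2m$.*

*Proof.* If (c) holds, approximate $YW^{-1}$ uniformly on $J$ by a polynomial $K$. Then (2.3) still holds with $Y=KW$, which gives (d). Clearly (d) implies (a). If (b) fails, take $x(0)=\eta(0)$. Every input then gives $|\eta(t)||x(t)|\ge|\eta(0)|^2$, so (a) fails.

It remains to derive (c) from (b). Let $S$ be the projection of $\Sigma_\infty$ to $J$. If $S$ is empty, apply Lemma 3.5 with $W=I$. Otherwise, Theorem 3.2 shows that $\mathcal N(\zeta)$ is a line for every $\zeta\in S$. Define

$$g(\zeta)=\lambda+e'A(\zeta_0)e,\qquad e\in\mathcal N(\zeta),\quad|e|=1.$$

This function is well defined on $S$, and it is continuous because $\Sigma_\infty$ is compact. An *$S$-arc* is a smooth signal on an interval whose jet stays in $S$.

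*Step 1: there is $T>0$ such that $\int_0^Tg\,dt<0$ along every $S$-arc on $[0,T]$.*

Suppose not. For each integer $i\ge2$, take an $S$-arc on $[0,i^3]$ along which the integral is nonnegative. Let $t_i$ minimize

$$f_i(t)=\frac ti+\int_0^tg\,ds$$

over $[i,i^3]$. The $f_i$ are uniformly Lipschitz, $f_i(t_i)\le f_i(i)=O(i)$, and $f_i(i^3)\ge i^2$. Hence both $t_i$ and $i^3-t_i$ tend to infinity. Minimality gives $\int_{t_i}^{t_i+t}g\,ds\ge-t/i$ for $0\le t\le i^3-t_i$.

Shift $t_i$ to zero and apply the Arzelà–Ascoli theorem to all derivatives. The limit is a signal $z\in\mathcal Z_\infty$ with jet in $S$ and $\int_0^tg\,ds\ge0$ for all $t\ge0$.

Along this signal, $\mathcal N$ is locally the annihilator of $n-1$ independent smooth columns. It therefore has a smooth unit generator $e(t)$. Differentiating $\Gamma_j'e=0$ gives $\Gamma_j'(\dot e+A'e)=0$ for all $j$. Since $\mathcal N$ is a line and $e'\dot e=0$,

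$$\dot e+A'e=(e'Ae)\,e.$$

Thus $\eta(t)=e(t)\exp(\lambda t-\int_0^tg\,ds)$ is a hidden solution with $|\eta(t)|\le e^{\lambda t}$. This contradicts (b).

*Step 2: there is a polynomial $\psi(\zeta)$ with $D\psi>g$ on $S$.*

We use the familiar duality between auxiliary functions and stationary measures (see Tobasco et al., 2018). If no such $\psi$ exists, the affine subspace $\{g-D\psi\}$ of $C(S)$ misses the open cone of negative functions. The Hahn–Banach theorem then gives a probability measure $\mu$ on $S$ with

$$\int g\,d\mu\ge0,\qquad\int D\psi\,d\mu=0\quad\text{for every polynomial }\psi.\tag{3.5}$$

By $C^1$ approximation, the last identity holds for all smooth functions of finitely many coordinates.

The stationary case of the superposition principle in $\mathbb R^\infty$ (Ambrosio and Trevisan, 2014, Theorem 7.1) reads as follows. Let $\mu$ be a Borel probability measure and $\mathbf c$ a Borel vector field with $\mu$-integrable coordinates. Suppose that $\int\mathbf c\cdot\nabla\psi\,d\mu=0$ for all smooth cylindrical test functions. Then there is a probability measure on the solutions of $\dot\zeta=\mathbf c(\zeta)$ on $[0,T]$ whose marginal at each $t\in(0,T)$ is $\mu$.

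Apply this with $\mathbf c(\zeta)=(\zeta_1,\zeta_2,\dots)$, whose solutions are jets of smooth signals. Almost every solution lies in $S$ at all rational times in $(0,T)$, hence at all times because $S$ is closed. By Fubini's theorem and Step 1,

$$T\int g\,d\mu=\mathbb E\int_0^Tg(\zeta(t))\,dt<0,$$

which contradicts (3.5).

*Step 3: construction of the Lyapunov matrix.*

For $W=e^{2\psi}I$, we have

$$\eta'\mathcal L(W)\eta=2e^{2\psi}(g-D\psi)<0\qquad\text{on }\Sigma_\infty.$$

Replacing the exponential by a Taylor polynomial of high degree preserves this inequality and the positivity of $W$ on $J$. Lemma 3.5 and Pólya's theorem now give (c). ∎

**Remark 3.7.** The hypothesis $q^*\le1$ is used only to ensure $\dim\mathcal N\le1$ on $J$, so the theorem holds for every model with the latter property. Because (2.3) is strict, backward differences with a small enough step can replace exact derivatives on $\mathcal Z_\infty$.

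At order $N=1$, the last step of Lemma 3.5 recovers the standard fact that a rate-free gain $-cB'W^{-1}$ works whenever any gain does. Once general gains are allowed, derivative feedback therefore adds feasibility only if $W$ also depends on derivatives.

#### 3.2.1. Numerical Example

The first example of Mozelli and Campos (2024) is

$$A_1=\begin{bmatrix}3.6&-1.6\\6.2&-4.3\end{bmatrix},\quad A_2=\begin{bmatrix}-a&-1.6\\6.2&-4.3\end{bmatrix},\quad B_1=\begin{bmatrix}-0.45\\-3\end{bmatrix},\quad B_2=\begin{bmatrix}-b\\-3\end{bmatrix}.$$

Take $a\ge0$ and $b>0.45$. Then $B_1$ and $B_2$ are independent, so $q^*\le1$. Put

$$z=h_2,\qquad\gamma=0.15+\frac{b-0.45}{3}z,\qquad\kappa=\frac{3(3.6+a)}{b-0.45}.$$

The vector $e=(1,-\gamma)'$ spans $\ker B'$, and

$$e'\Gamma_1=3\big(\dot\gamma-f(\gamma)\big),\qquad f(\gamma)=-(6.2+\kappa)\gamma^2+(7.9+0.15\kappa)\gamma-1.6.$$

The discriminant of $f$ is $0.0225\kappa^2-4.03\kappa+22.73$. Its smaller root is $\kappa_0\approx5.830$, for which $f$ has the double zero $\gamma_0\approx0.365$. Also $f(0.15)=-0.5545$, and $f(\gamma)$ strictly decreases with $\kappa$ when $\gamma>0.15$.

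If $\kappa\le\kappa_0$, then $b>2.3$, so the range of $\gamma$ contains $[0.15,\gamma_0]$. The function $f$ has a zero in this interval. At that zero the frozen model has the uncontrollable eigenvalue $1.6/\gamma-4.3>0$, and no input stabilizes it.

If $\kappa>\kappa_0$, then $\dot\gamma=f(\gamma)<0$ on $\Sigma_1$. For any $\lambda$ and large $c$, a Taylor approximation of $W=e^{-c\gamma}I$ therefore satisfies $\eta'\mathcal L(W)\eta<0$ on $\Sigma_1$. One application of (3.4) solves (2.3) with $N=2$, and the gain depends only on $h$ and $\dot h$.

The exact stabilization region, for any finite bounds on $\dot h$ and $\ddot h$, is thus

$$b<0.45+\frac{3(3.6+a)}{\kappa_0}\approx2.30+0.515\,a.$$

It contains the whole rectangle $[0,10]\times[1,2]$ examined in that paper, and every decay rate is attainable in it. Note that we use a bound on $\ddot h$, which that paper does not assume.

### 3.3. Global Conditions

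When $q^*=0$, the derivative bounds can be removed from the design. The proof parametrizes trajectories by differential operators, as in Gromov (1986) and Fliess (1990).

**Theorem 3.8.** *If $q^*=0$, then for every $\lambda\ge0$ there are polynomial matrices $W,Y$ that satisfy the inequalities in (2.3) at every real jet. The single gain $K=YW^{-1}$ gives $\dot V\le-2\lambda V$ along every smooth premise signal. For some $N$ and any finite bounds, $|x(t)|\le ce^{-\lambda t}|x(0)|$ on $\mathcal Z_N$, where only $c$ depends on the bounds.*

*Proof.* By Theorem 3.2, the $n\times n$ minors of $[\Gamma_0\;\Gamma_1\;\cdots]$ have no common complex zero. Every proper ideal of a polynomial ring in countably many variables over $\mathbb C$ has a zero (Lang, 1952). So finitely many of these minors generate the unit ideal. By Cramer's rule, after taking real parts, there are $\nu\geq1$ and real polynomial matrices $E_j$ with

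$$\sum_{j<\nu}\Gamma_jE_j=I.$$

Along a smooth curve in $\mathbb R^d$, write $\delta\xi=A\xi-\dot\xi$. Then $\delta(\Gamma_iv)=\Gamma_{i+1}v-\Gamma_i\dot v$. For any smooth $\xi$, set

$$v_j=E_j\,\delta\xi,\qquad x=\xi-\sum_{j<\nu}\sum_{i<j}\Gamma_iv_j^{(j-1-i)},\qquad u=-\sum_{j<\nu}v_j^{(j)}.\tag{3.6}$$

The inner sums telescope under $\delta$, giving

$$\delta x=\delta\xi-\sum_{j<\nu}\big(\Gamma_jv_j-Bv_j^{(j)}\big)=-Bu.$$

So $(x,u)$ solves (2.1).

We have $x=G(\zeta)\Xi$, where $\Xi$ stacks $\xi,\dots,\xi^{(\nu-1)}$ and $G$ is polynomial. The matrix $G$ has full row rank at every real jet. Indeed, solutions of $\delta\xi=0$ have arbitrary initial values and give $x=\xi$.

Now restrict $\xi$ by $(d/dt+\lambda+1)^\nu\xi=0$. Then $\dot\Xi=\Lambda\Xi$ with $\Lambda$ constant, and $u=U(\zeta)\Xi$ with $U$ polynomial. Since $\Xi$ is arbitrary at any one instant,

$$DG+G\Lambda=AG+BU.$$

Choose $Q>0$ with $\Lambda Q+Q\Lambda'+2\lambda Q<0$. Put $W=GQG'>0$ and $Y=UQG'$. Then

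$$\mathcal L(W)+BY+Y'B'=G(\Lambda Q+Q\Lambda'+2\lambda Q)G'<0$$

at every real jet. The bound on $x$ follows because $W$ and $W^{-1}$ are bounded on $J$. ∎

The same test has a global consequence for state-dependent memberships.

**Theorem 3.9.** *Suppose that $(A(h),B(h))$ is controllable for every nonzero $h\in\mathbb C^r$. For every $T>0$ there is $C$ with the following property. For any locally Lipschitz map $h$ from $\mathbb R^n$ to the simplex and any $x(0)$, some open-loop input steers*

$$\dot x=A(h(x))x+B(h(x))u$$

*to $x(T)=0$, with $|x(t)|+|u(t)|\le C|x(0)|$ on $[0,T]$.*

*Proof.* Here $\mathcal P=\mathbb{CP}^{r-1}$ and $q^*=0$. Suppose that a measurable membership signal has a hidden solution $\eta$ on $[0,T]$. Choose a minimal projective algebraic set $\mathcal V$ that contains $\eta(t)$ for all $t$ in some set $E$ of positive measure. By minimality, $\mathcal V$ is irreducible.

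For each generator $f$ of its ideal, the derivative of $f(\eta(t))$ vanishes almost everywhere on $E$. Define $X$ as in the proof of Theorem 3.2, with $q=1$. It contains $(\eta(t),h(t))$ for almost every $t\in E$, so it projects onto $\mathcal V$ by minimality. Lemma 3.1 gives $q^*\ge1$, a contradiction.

It follows that $\|B'\eta\|_{L^2(0,T)}\ge c|\eta(0)|$ for all adjoint solutions, with $c>0$ independent of the measurable signal. Otherwise, a violating sequence with $|\eta(0)|=1$ would have a subsequence along which $h$ converges weakly and $\eta$ uniformly. Since $A$ and $B$ are linear in $h$, the limit would be hidden. The controllability Gramians are therefore uniformly positive definite.

We finish with the fixed-point method of Davison and Kunze (1970). For a continuous curve $\xi$, let $x$ be the response to the minimum-energy input steering $x(0)$ to zero under the signal $h(\xi(t))$. The map $\xi\mapsto x$ is continuous. Moreover $x$, $\dot x$ and $u$ are bounded by a fixed multiple of $|x(0)|$. Schauder's theorem gives a fixed point, which is the required trajectory. ∎

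### 3.4. Limits of Derivative Feedback

With two hidden directions, the premise signal can wait for the controller to act and then choose which direction to amplify.

**Theorem 3.10.** *Let $n=2$ and $d\ge2m$. There are finite bounds $\phi_k$ and a nonempty open set of models with the following properties. Statement (a) of Theorem 3.6 holds with $\lambda=0$. Yet for every causal controller and every $x(0)\ne0$, some $z\in\mathcal Z_\infty$ makes the state unbounded.*

*Proof.* Fix an interior point $z_*$ of $Z$. Let the $2m$ entries of $B(z)$ be the first $2m$ coordinates of $z-z_*$, and let $b(z)$ be its upper left entry. For a constant $\ell>0$ chosen below, define

$$A(z)=(\ell b(z)-1)I-\begin{bmatrix}0&0\\1&0\end{bmatrix}.$$

The adjoint solutions of this nominal model are

$$\eta(t)=\exp\Big(t-\ell\int_0^tb\,ds\Big)\begin{bmatrix}\eta_1(0)+t\eta_2(0)\\\eta_2(0)\end{bmatrix}.\tag{3.7}$$

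*Causal controllers fail.* By the inverse function theorem in the first $2m$ coordinates, all nearby models have a smooth map $\Theta$ into $Z$ with $B(\Theta(\beta))=\beta$. This map is defined on a fixed small ball of matrices $\beta$ and depends smoothly on the model. Choose a small nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. On $[0,1]$, solve

$$\dot\eta=-A(z)'\eta,\qquad z=\Theta\left(\frac{\chi(t)}{|\eta|}\begin{bmatrix}\eta_2&0&\cdots&0\\-\eta_1&0&\cdots&0\end{bmatrix}\right),\qquad\eta(0)=\frac1{\sqrt2}\begin{bmatrix}\pm1\\1\end{bmatrix}.$$

This gives two smooth signals $z^\pm$ with hidden solutions $\eta^\pm$. Both signals equal $\Theta(0)$ near the endpoints.

For the nominal model, $b\ge\chi/\sqrt5$ along these signals. By (3.7), we can fix $\ell$ so large that $|\eta^\pm(1)|<1/2$. This inequality persists on a compact neighborhood of the model. Choose $\phi_k$ to bound the $k$th derivatives of $z^\pm$ over that neighborhood. Every concatenation of the two signals, extended by a constant for $t<0$, then lies in $\mathcal Z_\infty$.

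At each integer time $j$, causality means that $x(j)$ is already determined. The vectors $\eta^\pm(0)$ are orthonormal, so one sign gives $|\eta^\pm(0)'x(j)|\ge|x(j)|/\sqrt2$. Use that signal next. Conservation of $\eta'x$ gives $|x(j+1)|\ge\sqrt2\,|x(j)|$.

*Preview succeeds.* Consider first the nominal model and any measurable signal in $Z$. Along a hidden solution, the first column of $B$ is orthogonal to $\eta$. Hence $|b|\le c_B|\eta_2|/|\eta|$, where $c_B=\max_Z\|B\|$. By (3.7), the ratio $|\eta_2|/|\eta|$ is either zero or of the form $(1+(t-t_0)^2)^{-1/2}$. Its integral over $[0,T]$ is at most $2\log(1+T)$. For a fixed large $T$, every hidden solution on $[0,T]$ therefore satisfies

$$|\eta(T)|\ge e^T(1+T)^{-2\ell c_B-1}|\eta(0)|\ge5|\eta(0)|.$$

Consequently there is $C$ such that all adjoint solutions, for all measurable signals, satisfy

$$|\eta(0)|\le\tfrac14|\eta(T)|+C\|B'\eta\|_{L^2(0,T)}.$$

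Otherwise, since the model is affine in $z$, weak limits would produce a hidden solution with $|\eta(0)|=1$ and $|\eta(T)|\le4$.

A small change of the model changes $\eta$ and $B'\eta$ by a small multiple of $|\eta(0)|$, uniformly in the signal. All sufficiently close models thus satisfy

$$|\eta(0)|\le\tfrac12|\eta(T)|+2C\|B'\eta\|_{L^2(0,T)}.$$

Apply the Hahn–Banach theorem to the functional $(\eta(T),B'\eta)\mapsto\eta(0)'x(0)$. We obtain $x_T$ and $u$ with $|x_T|\le|x(0)|/2$, $\|u\|_{L^2}\le2C|x(0)|$ and

$$\eta(0)'x(0)=\eta(T)'x_T-\int_0^T\eta'Bu\,dt$$

for every adjoint solution. By (2.5), this input gives $x(T)=x_T$. Repeating the construction on successive intervals gives exponential decay. ∎

The last result shows that higher derivatives are needed, even when $q^*=0$.

**Theorem 3.11.** *Let $N\ge1$ and $n\ge(N+2)m$, with arbitrary positive bounds. There is a nonempty open set of models such that, from some initial state, no causal controller keeps $x(t)$ bounded uniformly in $t\ge0$ and $z\in\mathcal Z_N$. In particular, the conditions of order $N$ are infeasible. If $d<m$, generic members of this set nevertheless satisfy Theorem 3.8.*

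*Proof.* Choose a model for which $[B\;\;AB\;\cdots\;A^NB\;\;\partial B/\partial z_1]$ has full column rank at an interior point $z_*$. Consider the signals $z=z_*+(s,0,\dots,0)'$, where $s=0$ for $t\le0$ and

$$(d/dt+1)^Ns=\epsilon\sigma(t)\qquad(t>0),$$

with zero initial conditions and piecewise constant $\sigma(t)\in\{+1,-1\}$. All of $s,\dots,s^{(N)}$ are $O(\epsilon)$, so these signals lie in $\mathcal Z_N$ for small $\epsilon>0$.

Let $R$ be the column span of $\Gamma_0,\dots,\Gamma_{N-1}$. Let $R_\pm$ be the span after adding $\Gamma_N$, evaluated with $\sigma=\pm1$. The two values of $\Gamma_N$ differ by $\pm2\epsilon\,\partial B/\partial z_1$. For a fixed small $\epsilon$, the three spaces therefore depend smoothly on $(s,\dots,s^{(N-1)})$, and $R_+\cap R_-=R$.

Let $\Pi_\pm$ be the orthogonal projector onto $R_\pm^\perp$, and put $\rho_\pm=|\Pi_\pm x|$. While $\sigma$ is constant, $\Pi_\sigma B=0$ gives

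$$\frac d{dt}(\Pi_\sigma x)=(\dot\Pi_\sigma+\Pi_\sigma A)x.$$

For $j<N$, we have $(\dot\Pi_\sigma+\Pi_\sigma A)\Gamma_j=\Pi_\sigma\Gamma_{j+1}=0$. The right side is thus bounded by a multiple of $\operatorname{dist}(x,R)$, which by compactness is at most a multiple of $\rho_++\rho_-$. Hence

$$\dot\rho_\sigma\ge-C(\rho_++\rho_-)$$

for every input, with one constant $C$ on a neighborhood of the model.

Translate this neighborhood by adding $(3C+1)I$ to every $A_i$. The spaces $R$ and $R_\pm$ do not change, and now $\dot\rho_\sigma\ge\rho_\sigma$ whenever $\rho_{-\sigma}\le2\rho_\sigma$.

Start with $x(0)\notin R$ and the sign whose distance is larger, and call that distance $\rho_0>0$. Keep the sign until $\rho_{-\sigma}=2\rho_\sigma$, then switch. Causality makes this construction consistent, and each finite stage extends to a signal in $\mathcal Z_N$. After $p$ switches, $|x(t)|\ge2^pe^t\rho_0$. This excludes a uniform bound, whether the number of switches is finite or infinite. The final assertion follows from Corollary 3.3. ∎

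## 4. Conclusions and Future Works

For exogenous premises with all derivatives bounded, and for models with $q^*\le1$, feedback of finitely many membership derivatives matches full preview in both stabilizability and decay rate. An LMI hierarchy finds the controller. This holds generically when there are fewer than twice as many premise variables as inputs. At and beyond that threshold it fails on an open set of models, already with two states.

Theorem 3.6 gives no upper bound on the order, the polynomial degrees or the size of the gains, and such bounds would be valuable. If the premises depend on the state, (2.2) becomes an implicit equation in the input. The Lyapunov estimates remain valid along sufficiently smooth closed-loop solutions that respect the bounds, but the existence of such solutions is not proved here, and Theorem 3.9 provides only open-loop inputs. Output feedback and induced-gain performance are also left open.
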